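\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Matrix Completion with Dense Adversarial Rows over Any Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a tall rank-$r$ matrix with $n_2$ columns in which an adversary has overwritten all but an $\alpha$ fraction of the rows. We give an algebraic algorithm that works over every field, including $\F_2$, and assumes nothing about the noisy rows. If the clean rows are uniform in the row space, or have any density on it in the real case, the algorithm returns a short list of subspaces of dimension at most $(1+\delta)r$, one of which contains the row space. For fixed $\delta$ it takes time $(n_2/\alpha)^{O(\log(2/\alpha))}$. The guarantee follows from a deterministic condition on a higher-order sparsity number, and this condition is asymptotically sharp even for algorithms with unlimited time. The extra dimensions cannot be avoided if learning parities with noise is hard. Over finite fields, a second algorithm needs only that the rows have entropy rate close to one. As an application, we obtain an algorithmic form of the polynomial Freiman--Ruzsa theorem that uses random samples alone.
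\end{abstract}

\section{Introduction}

In noisy matrix completion we are given access to an $n_1\times n_2$ matrix
\[
N=M+\Delta ,
\]
where $M$ has rank $r$. The central task is to learn the row space $V$ of $M$, because a subspace of dimension $k$ containing $V$ lets us complete every clean row from $k$ of its entries. How hard this is depends on the noise $\Delta$. It may be small and spread over the matrix, confined to a few entries, or supported on entire rows or columns. We consider noise on a set $\Gamma$ of rows, and write $\alpha$ for the fraction of rows that remain clean.

Following the adaptive algorithms of \citet{KS13}, \citet{BZ16} studied a few columns of non-degenerate random noise. \citet{RP20} introduced the sparsity number as a replacement for coherence. \citet{J22} used it to handle non-degenerate noise on rows, which he detects by checking whether deleting a row lowers the rank. This test is purely algebraic, but it needs the noise to be sparse: once $|\Gamma|>n_2-r$, no single deletion lowers the rank. His paper asks how heavy noise should be approached, in particular without adaptivity.

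Three lines of work allow many noisy rows.

\emph{Rows in general position.} \citet{HM13} recover $V$ in polynomial time when $\alpha>r/n_2$, and \citet{LZ26} reach equality. Hardt and Moitra also show that below this threshold the worst-case problem is as hard as Small Set Expansion.

\emph{Random noisy rows.} \citet{BCPV19} lift the rows to tensors of order $\ell$ and reach $\alpha\approx(r/n_2)^\ell$. They require a Gaussian perturbation of every noisy row, and a perturbation inside $V$ of every clean row. \citet{CDV21} use a polynomial lift over $\F_2$, with noisy rows uniform on a larger subspace. In both cases the lifted noisy rows are linearly independent, which exposes the dependencies among the clean ones. An adversary can remove this independence, for example by putting its rows on other subspaces.

\emph{Real rows with controlled moments.} Against an adversary one can only hope for a list of candidates. \citet{RY20}, \citet{BK21} and \citet{IK22} compute lists containing an approximation to $V$ by the sum-of-squares method. They need certifiably hypercontractive or anti-concentrated clean rows, and their methods depend on the order and metric of $\mathbb R$.

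For adversarial rows without such analytic assumptions, and in particular over finite fields, we know only two earlier methods. Guessing a clean basis takes $\alpha^{-r}$ trials. Counting linear dependencies gives a subspace of dimension about $r/\alpha$, which says nothing when $\alpha<r/n_2$.

We replace $r/\alpha$ by about $r/\alpha^{1/\ell}$, in polynomial time for every fixed $\ell$, over every field. Thus the threshold $(r/n_2)^\ell$, known for exact recovery under random noise, holds for list recovery under arbitrary noise. Theorem~\ref{thm:main} states this deterministically in terms of a sparsity number of order $\ell$, and Theorem~\ref{thm:random} applies it to random clean rows. Propositions~\ref{prop:sharp} and~\ref{prop:lpn} show that the deterministic threshold is sharp and that extra dimensions are needed under a standard hardness assumption. When the noise avoids low-dimensional subspaces, recovery is exact (Corollary~\ref{cor:exact}). Theorem~\ref{thm:entropy} weakens uniformity to an entropy bound, and Theorem~\ref{thm:pfr} is the application to sets of small doubling.

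The polynomial lift comes from the works above, and appears earlier in coding and learning \citep{CS03,AG11}. The new step extracts $V$ from a lifted space most of which may belong to the adversary. It combines a leading-monomial count, in the tradition of Macaulay's theorem, with a random walk resembling dependent random choice \citep{FS11}. Our algorithms need a tall matrix. They learn $V$ passively, from rows chosen in advance and read in full. We do not treat uniformly sampled entries.

\section{Preliminaries}

Let $\F$ be a field with $q\le\infty$ elements and characteristic $p\geq0$. Running times count field operations. The rows of $M$ lie in a subspace $V\subseteq\F^{n_2}$ of dimension $r\ge1$. The rows indexed by $I=[n_1]\setminus\Gamma$ are \emph{clean}, meaning $N_{I:}=M_{I:}$. Let $U$ be the column space of $M_{I:}$. Its sparsity number is
\[
\psi(U)=\min\{\|u\|_0 : u\in U,\ u\ne0\}.
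\]
If the clean rows span $V$, then every subspace that does not contain $V$ misses at least $\psi(U)$ clean rows.

\paragraph{Lifts.}
Fix an integer $\ell\ge1$ and put $D=\binom{r+\ell}{\ell}$. Let $\phi(x)=(x^a)_{|a|\le\ell}$ list the values at $x$ of all monomials of degree at most $\ell$. For a set $Z$ of vectors, or of rows of $N$, put
\[
\Phi(Z)=\spn\{\phi(x):x\in Z\},\qquad h(Z)=\dim\Phi(Z).
\]
The dual of $\Phi(Z)$ is the space $\cP(Z)$ of functions on $Z$ given by polynomials of degree at most $\ell$. In particular, an affine map cannot increase $h$.

Choose distinct field elements $c_0=0,c_1,c_2,\dots$, and let
\[
B_d=\{(c_{a_1},\dots,c_{a_d}) : |a|\le\ell,\ 0\le a_i<q\}\subseteq\F^d .
\]
The monomials with these exponents $a$ span $\cP(\F^d)$. The Newton polynomials $\prod_i\prod_{u<a_i}(z_i-c_u)$ have a triangular evaluation matrix on $B_d$ with nonzero diagonal. Hence
\begin{equation}\label{eq:interp}
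h(B_d)=|B_d|=h(\F^d),\qquad \binom d\ell\le h(\F^d)\le\binom{d+\ell}{\ell}.
\end{equation}
In particular $h(V)\le D$.

\begin{lemma}[\citealp{NW15}]\label{lem:avg}
If $q<\infty$ and $Z\subseteq\F^d$, then $h(Z)\ge h(\F^d)\,|Z|/q^d$.
\end{lemma}
\begin{proof}
Every translate $B_d+v$ has independent lifts, so $h(Z)\ge|Z\cap(B_d+v)|$. Average over $v$.
\end{proof}

\paragraph{Higher-order sparsity number.}
For a subspace $G\subseteq\cP(V)$, let $\supp G$ be the set of $i\in I$ such that some member of $G$ is nonzero at $N_{i:}$. We define
\[
\psi_\ell=\min_{0\ne G\subseteq\cP(V)}\frac{|\supp G|}{\dim G}.
\]
If $\psi_\ell>0$, then taking $G$ to be spanned by one linear function shows that the clean rows span $V$ and that $\psi(U)\ge\psi_\ell$. For sufficiently many random clean rows we will see that $\psi_\ell\ge |I|/(4D)$.

\paragraph{Products of rows.}
Let $\cA=\F[t_1,\dots,t_{n_2}]/(t_1^p,\dots,t_{n_2}^p)$, with no relations if $p=0$, and let $\cA_j$ be its homogeneous part of degree $j$. We identify a vector $x$ with $\sum_ix_it_i\in\cA_1$. Since $(x+y)^p=x^p+y^p$ when $p>0$, any basis of $\F^{n_2}$ can serve as the variables. The nonzero monomials in those variables form a basis of $\cA$. In particular, a product of linearly independent vectors is nonzero. Let $\cA_j(V)$ be the span of the products of $j$ vectors of $V$. Then $\binom rj\le\dim\cA_j(V)\le\binom{r+j-1}{j}$.

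For $|a|=\ell$, send $t^a$ to $a_1!\cdots a_{n_2}!$ times the unit vector of the lifted space indexed by $a$. This coefficient vanishes exactly when $t^a=0$ in $\cA$. The map is therefore well defined and injective, and we use it to regard $\cA_\ell$ as a subspace of the lifted space.

\begin{lemma}\label{lem:polar}
$\cA_\ell(V)\subseteq\Phi(V)$.
\end{lemma}
\begin{proof}
It suffices to check the polarization identity
\[
x_1\cdots x_\ell=\sum_{J\subseteq[\ell]}(-1)^{\ell-|J|}\,\phi\Big(\sum_{j\in J}x_j\Big).
\]
Expand coordinate $a$ of the right side. By inclusion and exclusion, only the terms that use every $x_j$ survive. There are none if $|a|<\ell$. If $|a|=\ell$, they sum to $a_1!\cdots a_{n_2}!$ times the coefficient of $t^a$ in the polynomial $x_1\cdots x_\ell$.
\end{proof}

\section{Main Results}

From now on the rows of $\Delta$ indexed by $\Gamma$ are arbitrary, and they may depend on the clean rows. Given a target dimension $k$, we want a short list of subspaces of dimension at most $k$, one of which contains $V$.

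\subsection{Recovery with adversarial rows}

The algorithm has two phases. The first finds a subspace $E$ of the lifted space that has small dimension and contains $\Phi(V)$. It makes no attempt to remove the noisy rows, and $E$ may contain the lifts of all of them. What we gain is that $E$ contains every product of $\ell$ vectors of $V$, by Lemma~\ref{lem:polar}.

The second phase measures how much of $E$ is divisible by given rows. For $0\le j\le\ell$ put
\[
e(x_1,\dots,x_j)=\dim\big(E\cap x_1\cdots x_j\,\cA_{\ell-j}\big).
\]
Given $X=(x_1,\dots,x_j)$ with $j<\ell$, call a row $y$ of $N$ \emph{heavy for $X$} if
\[
e(X,y)>\frac{\ell-j}{k+1-j}\;e(X).
\]
We will show that the heavy rows span at most $k$ dimensions together with $X$. If some clean row is not heavy, appending it to $X$ shrinks $e$ by a large factor. This cannot happen $\ell$ times, because the product of the $\ell$ rows still lies in $E$.

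\begin{algorithm}[h]
\caption{Input: $N$, a dimension $k$, a degree $\ell\le k+1$, and a number of trials $T$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow n_1/\binom{k+1}{\ell}$
\STATE Find $A\subseteq[n_1]$ minimizing $\lambda h(A)-|A|$, and set $E\leftarrow\Phi(A)$
\FOR{each of $T$ independent trials}
\STATE $X\leftarrow$ the empty tuple
\FOR{$j$ from $0$ to $\ell-1$}
\STATE $W(X)\leftarrow$ the span of $X$ and of all rows that are heavy for $X$
\STATE Add $W(X)$ to the list if $\dim W(X)\le k$
\STATE Append a uniformly random row of $N$ to $X$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $h$ is a matroid rank function. Line 2 is therefore a submodular minimization, which takes polynomially many rank computations \citep{S00}. All other steps are linear algebra in dimension $\binom{n_2+\ell}{\ell}$. The first phase has the following guarantee.

\begin{lemma}\label{lem:core}
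Let $\lambda>0$, let $A$ minimize $f(A)=\lambda h(A)-|A|$, and let $E=\Phi(A)$. Then $\dim E\le n_1/\lambda$ and $|I\setminus A|\le\lambda D$. If $\lambda<\psi_\ell$, then $\dim E<n_1/\lambda$ and $\Phi(V)\subseteq E$.
\end{lemma}
\begin{proof}
The first bound follows from $f(A)\le f(\emptyset)=0$. Let $c\le D$ be the codimension of $E\cap\Phi(V)$ in $\Phi(V)$. Adding $I$ to $A$ raises $h$ by at most $c$. So $f(A)\le f(A\cup I)$ gives $|I\setminus A|\le\lambda c$.

Now let $\lambda<\psi_\ell$. The annihilator $G\subseteq\cP(V)$ of $E\cap\Phi(V)$ has dimension $c$ and vanishes on the clean rows in $A$. Hence $\psi_\ell\,c\le|I\setminus A|\le\lambda c$, which forces $c=0$. Taking $G=\cP(V)$ in the definition of $\psi_\ell$ gives $|I|\ge\psi_\ell h(V)$. Thus $f(A)\le f(I)<0$, and the first bound is strict.
\end{proof}

The key observation is that a subspace cannot be largely divisible by many independent vectors. It holds for every $E$, which is why we need no assumption on the noise.

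\begin{lemma}\label{lem:count}
Let $X=(x_1,\dots,x_j)$ with $j<\ell$. If $x_1,\dots,x_j,y_1,\dots,y_s$ are linearly independent, then
\[
\sum_{i=1}^s e(X,y_i)\le(\ell-j)\,e(X).
\]
\end{lemma}
\begin{proof}
Extend the given vectors to a basis and use it as the variables of $\cA$. Then $x_1\cdots x_j\cA_{\ell-j}$ is spanned by the nonzero monomials of degree $\ell$ that are divisible by $x_1\cdots x_j$. The same holds with $y_i$ appended.

Fix a total order on the nonzero monomials of degree $\ell$. For a subspace $H\subseteq\cA_\ell$, let $\mathrm{in}(H)$ be the set of leading monomials of its nonzero elements. Gaussian elimination gives $|\mathrm{in}(H)|=\dim H$.

Put $H=E\cap x_1\cdots x_j\cA_{\ell-j}$ and $H_i=E\cap x_1\cdots x_jy_i\cA_{\ell-j-1}\subseteq H$. Every monomial in $\mathrm{in}(H_i)$ belongs to $\mathrm{in}(H)$ and is divisible by $y_i$. A monomial in $\mathrm{in}(H)$ has degree $\ell$ and is divisible by $x_1\cdots x_j$, so at most $\ell-j$ of the $y_i$ divide it. Therefore $\sum_i|\mathrm{in}(H_i)|\le(\ell-j)|\mathrm{in}(H)|$.
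\end{proof}

\begin{theorem}\label{thm:main}
Let $\F$ be any field and let the noisy rows be arbitrary. Suppose that
\begin{equation}\label{eq:cond}
n_1<\psi_\ell\binom{k+1}{\ell}.
\end{equation}
If $T\ge(n_1/\psi(U))^{\ell-1}\ln(1/\epsilon)$, then with probability at least $1-\epsilon$ some subspace listed by Algorithm~\ref{alg:main} contains $V$. The list consists of at most $\ell T$ subspaces of dimension at most $k$, and the running time is $T\cdot\poly\big(n_1,\binom{n_2+\ell}{\ell}\big)$.
\end{theorem}

Since $n_1/\psi(U)\le n_1/\psi_\ell<\binom{k+1}{\ell}$, polynomial time suffices for every fixed $\ell$.

\begin{proof}
Condition \eqref{eq:cond} says that $\lambda<\psi_\ell$. By Lemmas~\ref{lem:polar} and~\ref{lem:core},
\begin{equation}\label{eq:E}
\cA_\ell(V)\subseteq E,\qquad \dim E<\binom{k+1}{\ell}.
\end{equation}
Call a tuple $(x_1,\dots,x_j)$ \emph{good} if each $x_i$ is a clean row outside $W(x_1,\dots,x_{i-1})$. The empty tuple is good. A good tuple is linearly independent, and none of its entries is heavy for the entries before it.

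First, $\dim W(X)\le k$ for every good $X$ of length $j<\ell$. Otherwise there are $k+1-j$ heavy rows that are independent together with $X$. Their values $e(X,y)$ sum to more than $(\ell-j)e(X)$, contradicting Lemma~\ref{lem:count}.

Second, no good tuple has length $\ell$. For such a tuple, $x_1\cdots x_\ell$ would be a nonzero element of $\cA_\ell(V)$, and \eqref{eq:E} would give
\[
1\le e(x_1,\dots,x_\ell)\le\dim E\cdot\prod_{j=0}^{\ell-1}\frac{\ell-j}{k+1-j}=\frac{\dim E}{\binom{k+1}{\ell}}<1 .
\]
Hence $W(X)\supseteq V$ for every good $X$ of length $\ell-1$.

Now follow one trial. Suppose the current $X$ is good and $W(X)$ does not contain $V$. At least $\psi(U)$ clean rows lie outside $W(X)$, so the next tuple is good with probability at least $\psi(U)/n_1$. After at most $\ell-1$ such steps, a subspace containing $V$ is listed. Each trial therefore succeeds with probability at least $(\psi(U)/n_1)^{\ell-1}$, and all $T$ trials fail with probability at most $\epsilon$.
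\end{proof}

\subsection{Random clean rows and exact completion}

Call a random vector of $V$ \emph{generic} if $\F$ is finite and the vector is uniform on $V$, or if $\F$ is $\mathbb R$ or $\mathbb C$ and the vector has a density on $V$. The density is arbitrary. It may have no moments, and it may be concentrated arbitrarily close to smaller subspaces. Below, $C$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:random}
Suppose the clean rows are $m\ge\alpha n_1$ independent generic vectors of $V$, where $m\ge CD^2\ln(2D/\epsilon)$, and the other rows are arbitrary. If
\begin{equation}\label{eq:alpha}
\alpha>4\Big(\frac{r+\ell}{k+1}\Big)^{\ell},
\end{equation}
then with probability at least $1-2\epsilon$, Algorithm~\ref{alg:main} with $T=\lceil(8/\alpha)^{\ell-1}\ln(1/\epsilon)\rceil$ lists a subspace of dimension at most $k$ that contains $V$.
\end{theorem}
\begin{proof}
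We show that $\psi_\ell\ge m/(4D)$ and $\psi(U)\ge m/8$ with probability at least $1-\epsilon$.

Fix a nonzero $G\subseteq\cP(V)$. A generic vector lies outside the common zero set $Z$ of $G$ with probability at least $\dim G/D$. Over $\mathbb R$ and $\mathbb C$ this probability is one. Over a finite field the bound follows from Lemma~\ref{lem:avg}, because $h(Z)\le h(V)-\dim G$.

Suppose $|\supp G|<m\dim G/(4D)$ for some $G$. Enlarge $G$ to the space of all members of $\cP(V)$ that vanish on $I\setminus\supp G$. The inequality still holds. The enlarged space equals the space $G_J$ of all members vanishing on $J$, for some $J\subseteq I$ with $|J|\le D$.

Fix $J$, condition on its rows, and suppose $G_J\neq0$. At least $m/2$ clean rows remain, so their contribution to $|\supp G_J|$ has mean at least $m\dim G_J/(2D)$. By the Chernoff bound, it falls below half of this value with probability at most $e^{-m/(16D)}$.

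Similarly, if a proper subspace of $V$ misses fewer than $m/8$ clean rows, so does the span of some set of fewer than $r$ clean rows. Each remaining row avoids that span with probability at least $1/2$. For a fixed set the event has probability at most $e^{-m/32}\le e^{-m/(16D)}$. The total failure probability is at most $2(m+1)^De^{-m/(16D)}\le\epsilon$.

Finally, \eqref{eq:alpha} implies $k+1>r+\ell$. Hence
\[
\psi_\ell\binom{k+1}{\ell}\ge\frac{\alpha n_1}{4}\prod_{j=0}^{\ell-1}\frac{k+1-j}{r+\ell-j}\ge\frac{\alpha n_1}{4}\Big(\frac{k+1}{r+\ell}\Big)^\ell>n_1,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Choice of parameters.}
For $\delta\in(0,1]$ take
\begin{equation}\label{eq:param}
k=\lfloor(1+\delta)r\rfloor,\qquad \ell=\Big\lceil\frac3\delta\ln\frac4\alpha\Big\rceil .
\end{equation}
If $r\ge3\ell/\delta$, then $\frac{k+1}{r+\ell}>\frac{1+\delta}{1+\delta/3}\ge1+\frac\delta2\ge e^{\delta/3}$, so \eqref{eq:alpha} holds. If $r<3\ell/\delta$, we list spans of $r$ random rows instead. Each equals $V$ with probability at least $(\alpha/8)^r$, since $\psi(U)\ge m/8$.

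In both cases the list size is bounded in terms of $\alpha,\delta,\epsilon$ alone. At the cost of halving $\alpha$, it is enough to read $O(\alpha^{-1}D^2\ln(2D/\epsilon))$ rows chosen at random in advance. For fixed $\delta$ and $\epsilon$ the running time is then $(n_2/\alpha)^{O(\log(2/\alpha))}$.

Within a listed subspace, non-degenerate noise is sparse again. This gives exact recovery.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, suppose that no noisy row lies in $V$, that every subspace of dimension at most $k$ contains at most $s$ noisy rows, and that $\psi(U)>(s+1)r$. Given $s$, we can recover $V$ and $\Gamma$ exactly, with the same probability and time bounds.
\end{corollary}
\begin{proof}
For each listed $W$, minimize $(s+1)\rank(N_{A:})-|A|$ over the sets $A$ of rows lying in $W$. A minimizer has no noisy row, since deleting its noisy rows would lower the rank and remove at most $s$ rows. If $W\supseteq V$, comparison with $A\cup I$ gives $|I\setminus A|\le(s+1)r<\psi(U)$, so $A$ spans $V$. Thus the minimizers together span exactly $V$, and $\Gamma$ is the set of rows outside it.
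\end{proof}

For example, suppose that $\F=\mathbb R$ and that each noisy row, given the other rows, almost surely avoids any fixed hyperplane. Then we may take $k=s=n_2-1$. Once $V$ has been learned from a sample of rows, $r$ columns on which $V$ projects injectively complete all remaining clean rows. One further column almost surely exposes every noisy row.

\subsection{The limits of recovery}

Condition \eqref{eq:cond} cannot be relaxed by any constant factor, even with unlimited running time.

\begin{proposition}\label{prop:sharp}
For every field and all $\ell\geq1$ and $r\le k\le n_2$, there are a matrix $N$ and a family of $r$-dimensional subspaces $V$ with the following properties. Each $V$, with the rows lying in it regarded as clean, satisfies $n_1\le\psi_\ell\binom{n_2+\ell}{\ell}$. Any random list of subspaces of dimension at most $k$ that covers each $V$ with probability at least $1/2$ has expected size at least $\frac12(n_2/k)^r$.
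\end{proposition}
\begin{proof}
Let the rows of $N$ be the points of $B_{n_2}$, and let $V$ range over the $r$-dimensional coordinate subspaces. The rows in $V$ form a copy of $B_r$. By \eqref{eq:interp}, restriction to these rows is injective on $\cP(V)$, so $\psi_\ell\ge1$. Also $n_1\le\binom{n_2+\ell}{\ell}$. A subspace of dimension at most $k$ contains at most $k$ unit vectors. It therefore contains at most a $\binom kr/\binom{n_2}{r}\le(k/n_2)^r$ fraction of the family.
\end{proof}

Fix $\ell$ and $\delta>0$, let $n_2=\lceil(1+\delta)k\rceil$, and let $r$ and $k$ grow proportionally. This example violates \eqref{eq:cond} by a factor of at most $(1+\delta)^\ell+o(1)$, yet it requires a list of exponential size.

The extra dimensions are needed for a computational reason. The \emph{learning parities with noise} assumption at rate $\eta$ concerns pairs $(a,\langle a,s\rangle+e)$. Here $s\in\F_2^r$ is a fixed uniform secret, $a$ is uniform, and $e$ is a Bernoulli variable with mean $\eta$. The assumption is that no polynomial-time algorithm distinguishes such pairs from uniform ones with inverse-polynomial advantage. \citet{A03} used it at polynomially small rates.

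\begin{proposition}\label{prop:lpn}
Fix $c\in(0,1)$, put $t=\lceil r^c\rceil$, and assume that learning parities with noise is hard at rate $1/t$. Consider matrices over $\F_2$ of size polynomial in $r$ in which at least a fifth of the rows are independent and uniform on $V$. No polynomial-time algorithm lists, with probability $2/3$ on all such inputs, a subspace of dimension at most $r+t/2$ that contains $V$.
\end{proposition}
\begin{proof}
Take rows $(a,Sa+e)\in\F_2^{r+t}$, where $S$ is a fixed uniform $t\times r$ matrix and the entries of $e$ are independent with mean $1/t$. The rows with $e=0$ are uniform on the graph $V$ of $S$, and they occur with probability $(1-1/t)^t\ge1/4$.

Run the algorithm, and accept if a listed subspace of dimension at most $r+t/2$ contains one of $r$ fresh rows. We accept with probability at least $2/3-o(1)$. On uniform rows we accept with probability at most $\poly(r)2^{-t/2}$. Replacing the last $t$ columns by uniform ones, one at a time, gives a distinguisher for a single secret with advantage $\Omega(1/t)$.
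\end{proof}

\subsection{Clean rows of high entropy}

Over a finite field, $\psi_\ell$ vanishes as soon as the clean rows satisfy one nontrivial equation of degree at most $\ell$. An adversary who chooses $\Gamma$ after seeing $M$ may be able to arrange this. We now allow such an adversary, and we also allow the rows of $M$ to come from an exponentially small part of $V$. The price is a larger degree.

A product of clean rows need no longer lie in $E$, so we use a different difference between clean and noisy rows. Multiplying a subspace of $\cA_\ell(V)$ by vectors of $V$ soon stops producing new directions, because the products stay in $\cA_{\ell+1}(V)$. Multiplying it by vectors that are independent modulo $V$ produces independent copies.

\begin{algorithm}[h]
\caption{Input: $N$, $r$, $\alpha$, $\delta$, a degree $\ell$, and a number of trials $T$}\label{alg:entropy}
\begin{algorithmic}[1]
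\STATE Compute $A$ and $E$ as in Lemma~\ref{lem:core} with $\lambda=\alpha n_1/(2D)$, and set $H_0\leftarrow E\cap\cA_\ell$
\FOR{each of $T$ independent trials}
\STATE Choose $t$ uniformly from $\{0,\dots,t_0-1\}$, where $t_0=\lceil\alpha\delta r/16\rceil$
\STATE Draw independent uniform rows $z_1,\dots,z_t$ of $N$, and set $Q\leftarrow\sum_iz_iH_0$ and $H\leftarrow H_0$
\FOR{each of $\lceil16/\alpha\rceil$ rounds}
\STATE $W\leftarrow$ the span of the rows $y$ with $\dim\big((yH+Q)/Q\big)\le D/8$
\STATE Add $W$ to the list if $\dim W\le(1+\delta)r$
\STATE Draw a uniform row $x$ of $N$, and set $H\leftarrow\{g\in H: xg\in Q\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:entropy}
Let $\F$ be finite and let $\alpha,\delta\in(0,1]$ be rational. Put $\ell=\lceil2^{12}\alpha^{-3}\delta^{-2}\rceil$ and $\gamma=1/(20\ell)$, and assume $r\ge40\ell^2$ and $n_1\ge C\alpha^{-1}D\ln(D/(\alpha\epsilon))$. Let the rows of $M$ be independent samples from any distribution $\nu$ on $V$ with
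\[
\max_v\nu(v)\le q^{-(1-\gamma)r}.
\]
An adversary who has seen $M$ chooses $\Gamma$ and $\Delta$, subject to $|I|\ge\alpha n_1$. Then with probability at least $1-2\epsilon$, Algorithm~\ref{alg:entropy} with $T=\lceil2(2/(\alpha\delta))^{16/\alpha}\ln(1/\epsilon)\rceil$ lists a subspace of dimension at most $(1+\delta)r$ that contains at least $(1-\delta)|I|$ clean rows. For fixed $\alpha$ and $\delta$ the running time is polynomial.
\end{theorem}

\begin{proof}
\emph{Step 1: large sets of rows have large lifts.} Let $\kappa=\lfloor(1-\gamma)r-\log_2(72/\alpha)\rfloor$. Then $\kappa\ge(1-\gamma)r-\ell$, so
\begin{equation}\label{eq:kappa}
\binom r\ell\ge\binom\kappa\ell\ge\Big(\frac{\kappa-\ell}{r}\Big)^{\ell}D\ge\Big(1-\gamma\ell-\frac{2\ell^2}{r}\Big)D\ge0.9D.
\end{equation}
Let $Z\subseteq V$ have $\nu(Z)\ge\alpha/8$, so that $|Z|\ge9q^\kappa$. Under a uniform linear map $\pi:V\to\F^\kappa$, the expected number of ordered pairs in $Z$ with equal images is at most $|Z|+|Z|^2q^{-\kappa}$. By Cauchy--Schwarz, some $\pi$ has $|\pi(Z)|\ge0.9q^\kappa$. Lemma~\ref{lem:avg} and \eqref{eq:kappa} give $h(Z)\ge h(\pi(Z))\ge0.81D$.

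Fix a set $J$ of at most $D$ rows of $M$ and condition on them. If $h(J)<3D/4$, then the set $Z_J=\{v\in V:\phi(v)\in\Phi(J)\}$ has $\nu(Z_J)<\alpha/8$. Except with probability $e^{-\alpha n_1/24}$, it contains fewer than $\alpha n_1/4+D\le\alpha n_1/2$ rows of $M$. Every set of rows lies in $Z_J$ for some subset $J$ of size at most $D$ with the same value of $h$. A union bound over the at most $(n_1+1)^D$ sets $J$ shows that, with probability at least $1-\epsilon$, every set of at least $\alpha n_1/2$ rows of $M$ has $h\ge3D/4$. Assume this from now on.

By Lemma~\ref{lem:core}, $\dim H_0\le2D/\alpha$ and $|A\cap I|\ge\alpha n_1/2$. Thus $\dim(E\cap\Phi(V))\ge3D/4$. The space $\cA_\ell(V)$ has dimension at least $0.9D$, and it also lies in $\Phi(V)$, whose dimension is at most $D$. Hence
\[
G:=H_0\cap\cA_\ell(V)\qquad\text{satisfies}\qquad\dim G\ge D/2 .
\]

\emph{Step 2: $Q$ nearly contains $xG$ for most clean rows $x$.} Put $c(x)=\dim((xG+Q)/Q)$. Imagine that all of $z_1,\dots,z_{t_0}$ are drawn, and let $Q_j$ be the sum of the spaces $z_iG$ over the clean $z_i$ with $i\le j$. The spaces $Q_j$ increase and lie in $\cA_{\ell+1}(V)$, which has dimension at most $\binom{r+\ell}{\ell+1}\le Dr/\ell$. Since $t$ is uniform,
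\[
\mathbb E[\dim Q_{t+1}-\dim Q_t]\le\frac{Dr}{\ell t_0}.
\]
We have $Q_t\subseteq Q$. Given $t$ and $z_1,\dots,z_t$, the expected increment is therefore at least $\alpha$ times the average of $c$ over the clean rows. By Markov's inequality, this average is at most $2Dr/(\alpha\ell t_0)$ with probability at least $1/2$. In that case all but $\delta|I|/2$ clean rows satisfy
\begin{equation}\label{eq:cheap}
c(x)\le\frac{4Dr}{\alpha\delta\ell t_0}\le\frac{64D}{\alpha^2\delta^2\ell}\le\frac{\alpha D}{64}.
\end{equation}

\emph{Step 3: filtering.} Suppose this event holds and the current $W$ misses more than $\delta|I|$ clean rows. With probability at least $\alpha\delta/2$, the next row $x$ is clean, lies outside $W$ and satisfies \eqref{eq:cheap}. Such a step lowers $\dim H$ by more than $D/8$, and it lowers $\dim(H\cap G)$ by at most $\alpha D/64$. Since $\dim H_0\le2D/\alpha$, fewer than $16/\alpha$ such steps are possible.

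So with probability at least $\frac12(\alpha\delta/2)^{16/\alpha}$, a trial reaches a round in which $W$ contains at least $(1-\delta)|I|$ clean rows and $\dim(H\cap G)\ge D/2-D/4=D/4$.

\emph{Step 4: this $W$ is small.} Let $w=\dim((W+V)/V)$. Among the rows that define $W$, choose $y_1,\dots,y_w$ independent modulo $V$. Use them and a basis of $V$ among the variables of $\cA$. Since $H\cap G\subseteq\cA_\ell(V)$, the spaces $y_i(H\cap G)$ are independent and each has dimension $\dim(H\cap G)$. Therefore
\[
\frac{wD}{4}\le\dim\sum_{i=1}^wy_iH\le\dim Q+\frac{wD}{8}\le\frac{2tD}{\alpha}+\frac{wD}{8}.
\]
This gives $w\le16t/\alpha\le\delta r$, so $W$ is listed. By the choice of $T$, all trials fail with probability at most $\epsilon$.
\end{proof}

\subsection{Sets of small doubling}

The polynomial Freiman--Ruzsa theorem of \citet{GGMT25} states that a nonempty set $S\subseteq\F_2^n$ with $|S+S|\le K|S|$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|S|$. \citet{ACDG25} find such a subspace, with polynomially many cosets, using membership queries to $S$ as well as samples. Because Theorem~\ref{thm:random} allows arbitrary noise, it removes the queries at the cost of a somewhat larger subspace.

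\begin{theorem}\label{thm:pfr}
Fix $\delta\in(0,1]$. There is an algorithm that receives $K\ge2$ and independent uniform samples from a set $S\subseteq\F_2^n$ with $|S+S|\le K|S|$, and runs in time $\poly(n)\,2^{O_\delta(\log^4K)}$. With probability at least $2/3$ it outputs a subspace $W$ with $|W|\le|S|^{1+\delta}$ such that at most $32K^{49}$ cosets of $W$ cover $S$.
\end{theorem}

\begin{proof}
Put $\beta=1/(2K^{12})$. Let $\rho(W)$ be the probability that the sum of two samples lies in $W$. Call $W$ \emph{suitable} if $|W|\le|S|^{1+\delta}$ and $\rho(W)\ge\beta^4$. We first build a list that contains a suitable subspace with probability at least $0.9$. There are two cases, and the algorithm lists the candidates from both.

The theorem just quoted gives $\dim\spn S\le\log_2|S|+1/\beta$. Suppose $1/\beta\le\delta\log_2|S|$. With probability at least $0.99$ the span of $O(n)$ samples contains $3/4$ of $S$, because until it does, each sample enlarges it with probability at least $1/4$. This span is suitable.

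In the other case, $\dim\spn S\le n':=\lceil2/(\delta\beta)\rceil$. We use a standard density increment. Some affine subspace $L$ satisfies $|L|\le|S|$ and $|S\cap L|\ge\beta|S|$. Choose an affine subspace $L'\subseteq L$, of codimension $c$ in $L$, that maximizes $(4/3)^c|S\cap L'|$. Let $V$ be its direction space and let $S'=S\cap L'$. Then
\[
|V|\ge|S'|\ge(3/4)^c\beta|S|\ge(3/2)^c\beta|V|.
\]
It follows that $|S'|\ge\beta|V|$ and $(2/3)^c\ge\beta$, and hence $|S'|\ge\beta^2|S|$.

By maximality, no affine hyperplane of $L'$ contains more than $3/4$ of $S'$. Translate $S'$ into $V$. Each nontrivial character of $V$ then has mean at most $1/2$ in absolute value on it. By Parseval's identity the squares of these means sum to at most $1/\beta$. Let $t$ be the least even integer with $t\ge\log_2(1/\beta)+3$. By Fourier inversion, the sum of $t$ uniform elements of $S'$ takes each value of $V$ with probability at least $(1-2^{2-t}/\beta)/|V|\ge1/(2|V|)$.

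Thus the sum of $t$ samples from $S$ is a mixture that gives weight $2\alpha$ to the uniform distribution on $V$, where $\alpha=\beta^{2t}/4$. Use independent sums of this kind as the rows of $N$, written in coordinates on their span. Abandon this case if the span has dimension above $n'$. For every $r\le n'$, apply Theorem~\ref{thm:random} with the parameters \eqref{eq:param}, or the alternative given there for small $r$. Also list the zero subspace. With probability at least $0.9$, some listed $W$ contains $V$ and has dimension at most $(1+\delta)\dim V$. It is suitable, because $|V|\le|S|$ and $\rho(W)\ge(|S'|/|S|)^2\ge\beta^4$. Since $\log(1/\alpha)=O(\log^2K)$, the running time is as stated.

Finally, estimate $\rho$ for all listed subspaces to within $\beta^4/4$, with total failure probability at most $0.1$. Among those with estimate at least $3\beta^4/4$, output one of least dimension. It satisfies $|W|\le|S|^{1+\delta}$ and $\rho(W)\ge\beta^4/2$. Some coset of $W$ therefore meets $S$ in a set $S''$ with $|S''|\ge\beta^4|S|/2$. Translates of $S''$ by elements of $S$ from different cosets are disjoint subsets of $S+S$. So $S$ meets at most $2K/\beta^4=32K^{49}$ cosets of $W$.
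\end{proof}

\end{document}
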